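# Minimizing Age of Information for Mobile Edge Computing Systems: A Nearly Exact Criterion for Intra-Indexability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested index of Chen, Yang, Zhang and Wang schedules tasks on heterogeneous edge servers to reduce the *Age-of-Information* (AoI). It rests on the *intra-indexability* of a two-layer *Markov Decision Process* (MDP). We study this property when tasks can migrate but are not dropped and, as in the original definition, passive sets compare servers with one another. Let $0<q<P<1$ be the smallest and largest completion probabilities, let $L=1/q-1/P$, and let $\kappa(n)=(P-q)\big(1/q+n+(1-P)^n/P\big)$. If $\kappa(\lceil L\rceil)\le1$, the MDP is intra-indexable for any number of servers, any minimum computing time and all nonnegative server costs. This covers every system with $P\le 3q/2$. If $\kappa(\lfloor L\rfloor)>1$, it fails for some server costs whenever the minimum computing time is large enough. The criterion is thus exact up to the rounding of $L$. The converse also shows that, in this model, the original indexability theorem is false even under the gap condition used in its proof.

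## I. Introduction

### A. Motivation

In *Mobile Edge Computing* (MEC), status updates must be processed before they are useful, and users compete for servers of different speeds. Index policies make this scheduling problem tractable. They charge a cost for each server and ask how much a user in a given state would pay for it. A single number answers this question only if a user who declines a server keeps declining it as its cost rises.

Chen *et al.* [1] call this property intra-indexability. Their Theorem 1 asserts it for all completion probabilities $p_1\le\dots\le p_M$, while its proof uses the gap condition
$$p_m-p_{m-1}\le p_m^2,\qquad 1<m\le M. \tag{1}$$
For slow servers, (1) forces neighboring speeds to be almost equal. It also places no uniform bound on $p_M/p_1$, although the slowest and fastest servers compete directly when the others are expensive. This raises two questions.

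**Question 1.** *How heterogeneous can the servers be while intra-indexability is guaranteed?*

**Question 2.** *Can a higher cost make a server more attractive?*

### B. Solution Approach

We bound the response of the cost-to-go function to a server cost, and then construct systems that match the bound up to rounding. All results concern the model of Section III, in which tasks may migrate and are not dropped.

- *Sufficient Condition:* We prove intra-indexability under an explicit condition on $p_1$ and $p_M$ alone (Theorem 1). It always admits $p_M/p_1\le3/2$. For two slow servers, (1) admits only $p_2/p_1\le1+O(p_2)$.
- *Converse:* If the condition fails with $L$ rounded down instead of up, intra-indexability fails for large minimum computing times and suitable costs (Theorem 2). When $L\le1$, the exact threshold for $p_M/p_1$ is the golden ratio.
- *Correction:* The speeds $(0.4,0.8)$ satisfy (1), but for every minimum computing time they violate intra-indexability at some costs. Hence (1) must be replaced, and cannot merely be relaxed.

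## II. Related Work

### A. Age-of-Information

Sun *et al.* [5] showed that waiting before an update can reduce the AoI. Our separation of waiting from service is in the spirit of their analysis. Lee and Wang [10] optimized waiting jointly with the choice of a channel. Li *et al.* [11] studied age-optimal preemption.

### B. Restless Multi-Arm Bandit

Whittle [4] introduced indexability. Zou *et al.* [3] extended it to heterogeneous channels through partial indexability and precise division, and established these properties for one-slot transmissions. Xue and Lin [9] gave a fast algorithm for the resulting index. In that model no task stays in service across slots.

We take from [3] the strategy of bounding the sensitivity of the value function to one cost. The derivative that we show to be positive is a marginal work in the sense of Niño-Mora [6], [7]. It is also related to the active-time condition of Zhou and Lin [8].

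### C. Mobile Edge Computing

The closest work is [1], from which we take the two-layer MDP, the passive sets and the nested index. Its extended version [2] asserts intra-indexability for preemptive and non-preemptive scheduling. We know of no earlier counterexample to Theorem 1 of [1], and of no necessary condition for it.

## III. System Model

### A. System Overview

There are $M\ge2$ servers with completion probabilities, or speeds,
$$0<q=p_1\le\dots\le p_M=P<1.$$
We assume $q<P$, since otherwise the cheapest server is always best.

An idle user may wait or generate a task. An unfinished task occupies one server in every slot and may change server between slots. It cannot finish in its first $\tau\ge0$ slots. Afterwards, each slot on server $m$ finishes it with probability $p_m$. We write $p_m(x)=p_m\mathbf 1\{x\ge\tau\}$, where $x$ is the elapsed time of the task.

These are the dynamics analyzed in Appendices A–C of [1]. The system description in [1] also mentions dropping a task, but that action does not enter its Bellman equation or those proofs. We do not treat it.

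### B. Problem Formulation

Relaxing the capacity constraints gives one sub-problem per user. A slot on server $m$ costs $\nu_m\ge0$, and the user minimizes the long-run average of its AoI plus its server costs. We omit the user index.

### C. Multi-Layer MDP

Layer 1 consists of the idle states, indexed by the age $a\ge1$. Layer 2 consists of the pairs $(D,x)$, where $D\ge1$ is the age when the task was generated and $x\ge1$ is its elapsed time. The current age is then $D+x$. We let $(D,0)$ denote the start of a task at age $D$. The Bellman equation is
$$\begin{aligned}
\mu_m(D,x)&=D+x+\nu_m-\gamma+p_m(x)V(x+1)+(1-p_m(x))V(D,x+1),\\
V(D,x)&=\min_m\mu_m(D,x),\\
V(a)&=\min\{V(a,0),\ a-\gamma+V(a+1)\},
\end{aligned}\tag{2}$$
where $\gamma$ is the average cost. At layer 1 we set $\mu_m(a)=\mu_m(a,0)$.

**Lemma 1.** *Equation (2) has a solution in which $|V|$ grows at most linearly in the age. It is unique up to adding a constant to $V$. Each difference $\mu_m(s)-\mu_j(s)$ is continuous in each server cost.*

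See Appendix A for the proof.

## IV. Index-Based Policy

### A. Nested Index

For a state $s$, let
$$\Gamma_m(s,\boldsymbol\nu)=\mu_m(s)-\min_{j\ne m}\mu_j(s).$$
As in [1], the minimum ranges over servers. Waiting enters through $V$.

**Definition 1 (Intra-Indexability [1]).** A state $s$ is *passive* for server $m$ if $\Gamma_m(s,\boldsymbol\nu)\ge0$. The sub-problem is *intra-indexable* if, for every $m$ and all fixed costs of the other servers, the passive set of each layer increases to the whole layer as $\nu_m$ increases from $0$ to $\infty$.

The layers are infinite, so "increases" refers to set inclusion, as in Appendix B of [1].

**Definition 2 (Nested Index [1]).** $I_m(s)=\inf\{\nu_m\ge0:\Gamma_m(s,\boldsymbol\nu)>0\}$, with the other costs fixed.

We first need a threshold structure.

**Proposition 1.** *Suppose $P<2q$. Let $(D,x)\ne(D',x')$ with $D\le D'$ and $\tau\le x\le x'$. Then every optimal server at $(D',x')$ is at least as fast as every optimal server at $(D,x)$.*

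See Appendix B for the proof. Now define
$$L=\frac1q-\frac1P,\qquad \kappa(n)=(P-q)\left(\frac1q+n+\frac{(1-P)^n}{P}\right),\quad n=0,1,2,\dots$$

**Theorem 1.** *If $\kappa(\lceil L\rceil)\le1$, then the sub-problem (2) is intra-indexable for every $M\ge2$ and every $\tau\ge0$. Moreover, $I_m(s)$ is finite, $\Gamma_m(s,\boldsymbol\nu)<0$ for $0\le\nu_m<I_m(s)$, and $\Gamma_m(s,\boldsymbol\nu)$ is nonnegative and strictly increasing in $\nu_m$ on $[I_m(s),\infty)$.*

See Appendix C for the proof. Thus server $m$ is the unique best server when its cost is below the index, and is strictly suboptimal when its cost is above. This is the comparison needed for precise division in [1], [3].

### B. Limits of Intra-Indexability

**Theorem 2.** *If $\kappa(\lfloor L\rfloor)>1$, then the sub-problem (2) is not intra-indexable for any sufficiently large $\tau$. If $P\ge2q$, then it is not intra-indexable for any $\tau\ge0$. In both cases, for suitable costs, raising $\nu_1$ removes a layer-2 state from the passive set of server 1.*

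See Appendix D for the proof. The mechanism is as follows. If the current task finishes at once, the user is fresh enough to run its next task on the slow server. If it finishes slightly later, the next task runs on the fast server. Choosing the slow server now can therefore reduce its total use.

**Corollary 1.** *Call the speeds* safe *if (2) is intra-indexable for every $\tau\ge0$.*

1. *The speeds are safe if $P/q\le3/2$, and are not safe if $P/q>(1+\sqrt5)/2$.*
2. *If $L\le1$, they are safe if and only if $P/q\le(1+\sqrt5)/2$.*
3. *If $L$ is an integer, they are safe if and only if $\kappa(L)\le1$.*

*Proof.* We have $\kappa(0)=\kappa(1)=P/q-q/P$ and $0\le\kappa(n+1)-\kappa(n)\le P-q$. Hence $\kappa(\lceil L\rceil)\le\kappa(1)+(P-q)L=2(P/q-1)$. Apply Theorems 1 and 2. ∎

## V. Numerical Results

The table evaluates the criterion for five two-server systems.

| $(q,P)$ | Condition (1) | $\kappa(\lfloor L\rfloor)$ | $\kappa(\lceil L\rceil)$ | Intra-indexable |
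|---|---|---|---|---|
| $(0.02,0.03)$ | fails | 0.865 | 0.869 | for every $\tau$ |
| $(0.2,0.3)$ | fails | 0.833 | 0.863 | for every $\tau$ |
| $(0.5,0.8)$ | holds | 0.975 | 0.975 | for every $\tau$ |
| $(0.5,0.85)$ | holds | 1.112 | 1.112 | not for large $\tau$ |
| $(0.4,0.8)$ | holds | 1.500 | 1.820 | for no $\tau$ |

If $P\to0$ with $\rho=P/q$ fixed, both values of $\kappa$ tend to $(\rho-1)\big(2-(1-e^{1-\rho})/\rho\big)$. This limit crosses $1$ at $\rho\approx1.581$.

## VI. Conclusion

For tasks that may migrate and are not dropped, we determined which speeds guarantee intra-indexability, except in the range $\kappa(\lfloor L\rfloor)\le1<\kappa(\lceil L\rceil)$. That range remains open. We have not treated dropping, or passive sets that count waiting as a competing action.

## References

[1] S. Chen, N. Yang, M. Zhang, and J. Wang, "Minimizing age of information for mobile edge computing systems: A nested index approach," arXiv:2307.01366, 2023.

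[2] N. Yang, Y. Liu, S. Chen, M. Zhang, and H. Zhang, "Minimizing AoI in mobile edge computing: Nested index policy with preemptive and non-preemptive structure," arXiv:2508.20564, 2025.

[3] Y. Zou, K. T. Kim, X. Lin, and M. Chiang, "Minimizing age-of-information in heterogeneous multi-channel systems: A new partial-index approach," *Proc. ACM MobiHoc*, 2021.

[4] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[5] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[6] J. Niño-Mora, "Restless bandits, partial conservation laws and indexability," *Adv. Appl. Probab.*, 2001.

[7] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," arXiv:2601.13130, 2026.

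[8] S. Zhou and X. Lin, "An easier-to-verify sufficient condition for Whittle indexability and application to AoI minimization," *Proc. IEEE INFOCOM*, 2024.

[9] H. Xue and X. Lin, "Fast computation of partial index and application to an AoI minimization problem," technical report, 2025.

[10] W. J. Lee and C.-C. Wang, "AoI-optimal scheduling for arbitrary K-channel update-through-queue systems," 2024.

[11] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

## Appendix A: Proof of Lemma 1

Throughout the appendices,
$$\rho=P/q,\qquad \theta=1-q/P=qL,\qquad \ell=\lceil L\rceil,\qquad y_-=\tau+1/P,\qquad y_+=\tau+1/q.$$
Under any server choices, the duration $Y$ of a task has mean in $[y_-,y_+]$. It is stochastically at most $\tau+\mathrm{Geom}(q)$, where geometric variables take values in $\{1,2,\dots\}$. This tail bound justifies iterating the recursions below on polynomially bounded functions.

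**Reformulation.** Put $\sigma(a)=\sum_{k=0}^{a-1}(k-\gamma)$ and
$$\phi(a)=V(a)+\sigma(a),\qquad J(D,x)=V(D,x)+\sigma(x),\qquad F(D)=J(D,0),\qquad \psi=\sigma+F.$$
The last line of (2) reads $\phi(a)=\min\{\psi(a),\phi(a+1)\}$, and linear growth gives $\phi(a)\to\infty$. Hence (2) becomes
$$\phi(a)=\min_{D\ge a}\psi(D), \tag{3}$$
$$J(D,x)=\min_j\{D+\nu_j+p_j(x)\phi(x+1)+(1-p_j(x))J(D,x+1)\}. \tag{4}$$
Iterating (4) gives
$$F(D)=\min\mathbb E[DY+\Pi+\phi(Y)], \tag{5}$$
where the minimum is over server sequences and $\Pi$ is the total server cost of the task. Consequently $F(D)-y_-D$ is bounded, the increments of $F$ lie in $[y_-,y_+]$, and
$$d(k):=\psi(k+1)-\psi(k)\in[k-\gamma+y_-,\ k-\gamma+y_+]. \tag{6}$$
Also $\gamma\ge0$, since otherwise $\psi(D)>\phi(1)=\min\psi$ for every $D$.

Let $S(a)$ be the least minimizer in (3), which is the age at which the next task starts. Then $S$ is nondecreasing and is constant on $[a,S(a)]$. By (6), $S(a)\ge\gamma-y_+$, and $S(b)>b$ implies $S(b)<\gamma-y_-+1$. Therefore
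$$S(a)\le a+\gamma,\qquad S(b)-S(a)\le\max\{b-a,\ell\}\quad(a\le b). \tag{7}$$

**Existence.** Take $\gamma\in\mathbb R$ and a sequence $\mathbf y\in[y_-,y_+]^{\mathbb N}$. Define $\psi$ by $\psi(1)=0$ and $d(k)=k-\gamma+y_k$. Define $\phi$ and $F$ by (3) and (5).

Locally in $\gamma$, each $\phi(a)$ depends on finitely many $y_k$, and $\phi(a)=O(a^2)$ uniformly. So each $F(D)$ is continuous in $(\gamma,\mathbf y)$ for the product topology. Since $F(1)$ is nonincreasing in $\gamma$, the equation $\gamma=F(1)$ has a unique root, which is continuous in $\mathbf y$.

With this root, $\mathbf y\mapsto(F(k+1)-F(k))_k$ maps the compact convex set $[y_-,y_+]^{\mathbb N}$ continuously into itself. The Schauder–Tychonoff theorem gives a fixed point, at which $\psi=\sigma+F$. Let $J$ be the polynomially bounded solution of (4) and undo the substitution. This solves (2).

For large $a$ we have $V(a)=F(a)=O(a)$. Iterating the first two lines of (2) then gives $V(D,x)=O(D+x)$.

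**Uniqueness and continuity.** Let bars denote a solution with $\nu_m$ increased by $\epsilon\in[0,1]$. Put $\eta=\bar\gamma-\gamma$ and $\Phi=\bar F-F$, a bounded function. Inserting the minimizers of each problem into the other gives
$$\Phi(\bar S(a))-\eta\bar S(a)\le(\bar\phi-\phi)(a)\le\Phi(S(a))-\eta S(a),$$
$$\bar{\mathbb E}_D[(\bar\phi-\phi)(Y)]\le\Phi(D)\le\mathbb E_D[\epsilon Y+(\bar\phi-\phi)(Y)].$$
Here the expectations use the respective minimizers in (5). Both $S(Y)$ and $\bar S(Y)$ are at least $Y\ge1$. Taking the infimum and the supremum over $D$ therefore shows $0\le\eta\le\epsilon$.

Normalize so that $(\bar\phi-\phi)(\tau+1)=0$. Since $\mathbb P(Y=\tau+1)\ge q$, the same inequalities and (7) give
$$\|\Phi\|_\infty\le(1-q)\|\Phi\|_\infty+\epsilon(2y_++\gamma+1).$$
Thus, with $C$ locally bounded in $\nu_m$,
$$|(\bar\phi-\phi)(a)|\le C\epsilon a,\qquad |(\bar J-J)(D,x)|\le C\epsilon(1+x). \tag{8}$$
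This proves continuity. The case $\epsilon=0$ proves uniqueness. ∎

## Appendix B: Proof of Proposition 1

Let $\delta(a)=\phi(a+1)-\phi(a)$. By (3) and (6),
$$\delta(a)=\Big(\min_{D>a}\sum_{k=a}^{D-1}d(k)\Big)^+,\qquad (a-\gamma+y_-)^+\le\delta(a)\le(a-\gamma+y_+)^+. \tag{9}$$
For $x\ge\tau$, put $W(D,x)=J(D,x+1)-\phi(x+1)$. This is positive because $\phi$ is nondecreasing. With $T(v)=\min_j\{\nu_j+(1-p_j)v\}$, equation (4) gives
$$\mu_m(D,x)-\mu_j(D,x)=\nu_m-\nu_j+(p_j-p_m)W(D,x), \tag{10}$$
$$W(D,x)=D+\delta(x+1)+T(W(D,x+1)). \tag{11}$$
Equations (9)–(11) hold for all speeds.

By (10), it suffices to show that $W$ is strictly increasing in both arguments. For $D$, this follows from $J(D+1,x)-J(D,x)\ge1/P$.

For $x$, let $R\ge1$ be any unbounded integer random variable with $1/P\le\mathbb ER<\infty$. We claim that $P<2q$ implies
$$\mathbb E\,\delta(a+R)>\delta(a). \tag{12}$$
If $\delta(a)=0$, this holds because $\delta\ge0$ and $\delta(k)\to\infty$. If $\delta(a)>0$, then (9) gives
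$$\mathbb E\,\delta(a+R)\ge a+1/P-\gamma+y_-\ge\delta(a)+1/P-L>\delta(a).$$

The difference quotients of $T$ lie in $[1-P,1-q]$. Subtracting consecutive instances of (11) and iterating gives, with $a=x+1$ and some $\beta_i\in[1-P,1-q]$,
$$W(D,x+1)-W(D,x)=\sum_{k\ge0}\beta_1\cdots\beta_k\,[\delta(a+k+1)-\delta(a+k)].$$
The right side equals $\mathbb E\,\delta(a+R)-\delta(a)$ when $\mathbb P(R>k)=\beta_1\cdots\beta_k$. It is positive by (12). ∎

## Appendix C: Proof of Theorem 1

The hypothesis implies $\rho-1/\rho=\kappa(1)\le1$. Hence
$$\theta\le(1-\theta)^2,\qquad \theta<2/5,\qquad P<2q. \tag{13}$$
Fix $m$ and $\boldsymbol\nu$.

**Step 1: Linearization.** Increase $\nu_m$ by $\epsilon_n\downarrow0$. In each perturbed problem, use the least optimal starting age and the optimal server of least index. By (7), (8) and a diagonal argument, there is a subsequence along which each of these choices is eventually constant and all difference quotients converge.

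Call the limiting choices $S(a)$ and $\pi(D,x)$. They are optimal at $\boldsymbol\nu$. The map $S$ is nondecreasing, is constant on $[a,S(a)]$, and satisfies (7). For $x<\tau$, the server $\pi(D,x)$ does not depend on $D$.

Let $f,u,g,G,w$ be the limits of the difference quotients of $\gamma,\phi,J,F,W$, respectively. Then $0\le f\le1$, the function $G=g(\cdot,0)$ is bounded, and
$$u(a)=G(S(a))-fS(a), \tag{14}$$
$$g(D,x)=\mathbf 1\{\pi(D,x)=m\}+p_{\pi(D,x)}(x)\,u(x+1)+\big(1-p_{\pi(D,x)}(x)\big)\,g(D,x+1). \tag{15}$$
For $x\ge\tau$ and $a=x+1$, iteration gives
$$w(D,x)=g(D,a)-u(a)=\mathbb E[U+u(a+R)-u(a)]. \tag{16}$$
Here $R$ is the remaining duration from $(D,a)$ under $\pi$, and $U\le R$ counts the remaining slots on server $m$.

**Step 2: Four inequalities.** Put $Z=1/q$, $z=1/p_m$ and $e=1-q/p_m\in[0,\theta]$, so that $z=(1-e)Z$. Define
$$A=\sup(-w)^+,\qquad B=\sup(w-z)^+,$$
$$G^\downarrow=\sup_{D\le D'}[G(D)-G(D')],\qquad G^\uparrow=\sup_{D\le D'}[G(D')-G(D)],$$
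$$K(p)=\mathbb E\max\{\mathrm{Geom}(p),\ell\}=\ell+(1-p)^\ell/p.$$

Suppose all servers used from $(D,x+1)$ onward have speed at least $p$. Then (7), (14) and (16) give
$$-w(D,x)\le fK(p)+G^\downarrow. \tag{17}$$
Since $K(q)\le Z+\ell-1\le(1+\theta)Z$, we obtain
$$A\le f(1+\theta)Z+G^\downarrow. \tag{18}$$

Next, in (16) let $b=S(a)$ and $r=\mathbb P(a+R>b)$. Each slot on $m$ finishes the task with probability $p_m$. So the expected number of such slots at elapsed times in $[a,b)$ is at most $z(1-r)$.

If $a+R\le b$, then $u(a+R)=u(a)$. Otherwise, let $R'=a+R-b$, and let $U'\le R'$ count the slots on $m$ from elapsed time $b$ onward. Then
$$U'+u(a+R)-u(a)\le U'-fR'+G^\uparrow\le(1-f)U'+G^\uparrow,$$
and the conditional mean of $U'$ is at most $z$. Thus $w\le z+r(G^\uparrow-fz)$, and
$$B\le(G^\uparrow-fz)^+. \tag{19}$$
In particular, $A$ and $B$ are finite.

Now take $D<D'$. Let $\lambda_x$ and $\lambda'_x$ be the speeds of $\pi(D,x)$ and $\pi(D',x)$ for $x\ge\tau$. Proposition 1 gives $\lambda_x\le\lambda'_x$. Subtracting the two instances of (15) and iterating yields
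$$G(D)-G(D')=\sum_{x\ge\tau}\Big[\lambda'_x\prod_{k=\tau}^{x-1}(1-\lambda'_k)\Big]X_x,$$
where
$$X_x=\frac{\mathbf 1\{\pi(D,x)=m\}-\mathbf 1\{\pi(D',x)=m\}+(\lambda'_x-\lambda_x)\,w(D,x)}{\lambda'_x}.$$
The bracketed weights sum to one.

If $\pi(D,x)=m$, then $X_x\le z+(1-p_m/P)B$. Otherwise $X_x\le\theta(z+B)$. Hence
$$G^\downarrow\le z+\theta B,\quad\text{strictly if } e>0\text{ and }B>0. \tag{20}$$
If $\pi(D',x)=m$, then $-X_x\le z+eA$. Otherwise $-X_x\le\theta A$. Hence
$$G^\uparrow\le\max\{z+eA,\ \theta A\}. \tag{21}$$

**Step 3: Solving the inequalities.** We claim $A\le5Z/2$. Suppose instead that $Z<2A/5$. Then $z+eA$, $\theta A$ and $fz$ are all at most $(2+3e)A/5$. So (19) and (21) give $B\le(2+3e)A/5-fz$. By (13), (18) and (20),
$$A\le f\,\frac{7Z-2z}{5}+z+\frac{4+6e}{25}A\le\Big(2-\frac{3e}5\Big)Z+\frac{4+6e}{25}A<\frac{24}{25}A,$$
a contradiction.

It follows that $\theta A\le Z$, and therefore $\theta A\le(1-e)Z+eA=z+eA$. Now (19) and (21) give
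$$B\le(1-f)z+eA. \tag{22}$$
Insert this in (20), and use $\theta z\le L$ and $z+e\theta A\le Z$. The result is
$$G^\downarrow\le Z+(1-f)L. \tag{23}$$

**Step 4: Competitors that are no faster.** We show that
$$1+(p_j-p_m)\,w(D,x)>0 \tag{24}$$
whenever $p_j\le p_m$ and $x\ge\tau$. Since $p_m-q=e/z$ and $w\le z+B$, it suffices to prove $eB<(1-e)z$. We may assume $e>0$ and $B>0$.

By (22), (18) and the strict form of (20),
$$(1-e\theta)B<(1+e)z+f\,[e(1+\theta)Z-z].$$
The bracket equals $(e(2+\theta)-1)Z$, which is negative by (13). Using (13) again,
$$\frac{eB}{z}<\frac{e(1+e)}{1-e\theta}\le\frac{\theta}{1-\theta}\le1-\theta\le1-e.$$

**Step 5: Faster competitors.** We show (24) when $p_j>p_m$ and $j$ is optimal at $(D,x)$, with $x\ge\tau$.

First we check that $f<1$. By (11), $W(D',k)\ge\delta(k+1)\to\infty$ uniformly in $D'$. So by (10) there is $k_0\ge\tau$ such that $\pi(D',k_0)$ has speed $P>p_m$ for every $D'$. Every task thus spends at least $(1-P)^{k_0}$ expected slots off server $m$. If $f=1$, then (14), (15) and $S(Y)\ge Y$ give $G(D')\le\sup G-(1-P)^{k_0}$ for all $D'$. This is impossible.

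By Proposition 1, (17) applies with $p=p_j$. Since $K(p_j)>L$ and $f<1$, (23) gives
$$-w(D,x)\le fK(p_j)+(1-f)L+Z<K(p_j)+Z.$$
The function $(p-q)K(p)=(1-q/p)\big(p\ell+(1-p)^\ell\big)$ is nondecreasing on $[q,P]$. Hence
$$(p_j-p_m)\big(K(p_j)+Z\big)\le(P-q)\big(K(P)+Z\big)=\kappa(\ell)\le1,$$
which proves (24).

**Step 6: Conclusion.** Fix $(D,x)$, where $x=0$ covers layer 1. View $\Gamma=\Gamma_m$ as a function of $\nu_m$. If $x<\tau$, then $\Gamma=\nu_m-\min_{j\ne m}\nu_j$ and the assertions are immediate.

Let $x\ge\tau$. At any cost where $\Gamma\ge0$, some server $j\ne m$ is optimal, so $\Gamma=\mu_m-\mu_j$ there. At all costs, $\Gamma\ge\mu_m-\mu_j$. By (10) and (24), $\Gamma$ therefore takes strictly larger values arbitrarily close to the right of that cost.

Suppose $\Gamma(v)\ge0$ and $v<v'$. By the preceding paragraph, the continuous function $\Gamma$ can attain its maximum over $[v,v']$ only at $v'$. Hence $\Gamma(v')>\Gamma(v)$.

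Finally, fix any $j\ne m$. By (9), (11) and $\gamma\ge0$,
$$0<W(D,x)\le D+x+1+y_++\nu_j+(1-q)W(D,x+1).$$
Iteration bounds $W(D,x)$ independently of $\nu_m$. So (10) gives $\Gamma\to\infty$ as $\nu_m\to\infty$. Thus $\{\Gamma\ge0\}$ is a nonempty closed half-line on which $\Gamma$ is strictly increasing, and its left endpoint is the nested index. ∎

## Appendix D: Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $q$ and $P$.

**Step 1: A family of costs.** For $t>\tau+1$ and $c>0$, define
$$\psi_0(D)=\tfrac12D(D-1)-tD+y_+\alpha-L(D-c)^+,$$
where $\alpha>0$ is chosen so that $\min_{D\ge1}\psi_0(D)=0$. Set
$$\nu_1=\alpha,\qquad \nu_M=\beta:=\rho(c+\alpha)-c>\alpha,$$
and give every other server the cost $\beta+1$. These other servers are worse than server $M$ in every state, because $W>0$.

The increments of $\psi_0$ are
$$d_0(k)=k-t-L\min\{1,(k+1-c)^+\}.$$
So its minimizers lie in $[t,t+L+1]$. Define $\delta_0$ from $d_0$ by the first formula in (9). We claim that, as $t-\tau\to\infty$,
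$$\sup_{k\ge t}|\delta(k)-\delta_0(k)|=O\big((1-q)^{t-\tau}\big). \tag{25}$$

To prove this, normalize $\min\psi=0$ and put $\varepsilon=\mathbb E\,\phi(\tau+\mathrm{Geom}(q))$. Without the term $\phi(Y)$, the minimum in (5) would be
$$F_0(D)=\tau(D+\alpha)+\min\Big\{\frac{D+\alpha}q,\frac{D+\beta}P\Big\}=y_+(D+\alpha)-L(D-c)^+.$$
Indeed, the expected numbers $n_j$ of slots on server $j$ after the first $\tau$ slots satisfy $\sum_jp_jn_j=1$. Since $\phi$ is nonnegative and nondecreasing, $F_0\le F\le F_0+\varepsilon$. With $\hat t=\gamma-y_+$, this says
$$0\le\psi(D)-\psi_0(D)+(\hat t-t)D\le\varepsilon.$$
Both $\psi$ and $\psi_0$ have minimum zero. Evaluating at their minimizers gives $t\le\hat t\le t+\varepsilon$, and hence $|d-d_0|\le2\varepsilon$.

By (9), $\delta(k)\le(k-t)^+$. Thus $\phi(a)\le((a-t)^+)^2$ and $\varepsilon=O((1-q)^{t-\tau})$. Once $\varepsilon\le1$, both $d(i)$ and $d_0(i)$ are nonnegative for $i\ge t+L+1$. So for $k\ge t$, the minima defining $\delta(k)$ and $\delta_0(k)$ involve at most $L+2$ increments. This proves (25).

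**Step 2: A test for passivity.** By (10), a state with $x\ge\tau$ is passive for server 1 exactly when
$$W(D,x)\ge W^*:=\frac{\beta-\alpha}{P-q}=\frac{c+\beta}{P}.$$
Define
$$H(k)=P\sum_{i\ge0}(1-P)^i\delta(k+i)-c.$$
Replace $T(v)$ in (11) by $\beta+(1-P)v$. The solution of the resulting recursion is $W^*+(D+H(x+1))/P$. The replacement is at least $T(v)$, with equality for $v\ge W^*$. Since $T$ is an increasing contraction, we obtain two tests:

- **(a)** If $D+H(k)\ge0$ for all $k>x$, then $(D,x)$ is passive for server 1.
- **(b)** If $D+H(x+1)<0$, then it is not passive for server 1.

Define $H_0$ from $\delta_0$ in the same way. By (25), $H-H_0=O((1-q)^{t-\tau})$ uniformly on $k\ge t$.

**Step 3: Raising the cost.** Increase $\alpha$ by $\eta\in(0,\theta c)$, and keep all other costs fixed. The new costs belong to the same family, with $c'=c-\eta/\theta$ and some $t'\ge t$. We mark the corresponding functions by primes.

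The function $F_0$ increases by between $\eta\tau$ and $\eta y_+$, and by exactly $\eta y_+$ on $D\le c'$. Evaluating $\psi_0$ and $\psi_0'$ at each other's minimizers gives
$$\frac{\eta\tau}{t'+L+1}\le t'-t\le\frac{\eta y_+}{t}. \tag{26}$$
If $c'\ge t'+L+1$, then $\tau$ can be replaced by $y_+$ in the lower bound.

Below, $N$ is a large integer and $t=N+O(1)$. We use two regimes:

- **(R1)** $\tau\to\infty$ and $N=\tau+\lceil\sqrt\tau\,\rceil$. Here (26) gives $t'-t\to\eta$.
- **(R2)** $\tau$ is fixed and $N\to\infty$.

In both regimes, the errors $H-H_0$ and $H'-H_0'$ are $o(N^{-2})$. Put $\chi=(1-P)/P-L$.

**Step 4: The case $\rho>(1+\sqrt5)/2$.** Let $\omega=\min\{\rho-2,0\}$. The assumption on $\rho$ gives $\omega+\theta>0$. Choose
$$t=N+\chi+\omega-N^{-2},\qquad b=2N,\qquad c=b+1,\qquad \eta=\theta,$$
so that $c'=b$. For large $N$,
$$\delta_0(b)=b-t,\qquad \delta_0(k)=k-t-L\ \ (k>b),\qquad \delta_0'(k)=k-t'-L\ \ (k\ge b).$$
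Using $PL=\rho-1$, we obtain
$$H_0(b)=\chi-t+\rho-2,\qquad H_0(k)\ge\chi-t\ \ (k>b),\qquad H_0'(b)=\chi-t'.$$
Hence $N+H_0(k)\ge N^{-2}$ for all $k\ge b$. By test (a), the state $(N,b-1)$ is passive before the increase. After the increase,
$$N+H_0'(b)=N^{-2}-\omega-(t'-t).$$

In (R1), this tends to $-\omega-\theta<0$. By test (b), the state is no longer passive, for every large $\tau$.

If $\rho\ge2$, then $\omega=0$. In (R2), the improved lower bound in (26) gives $t'-t\ge\theta/(2N)$ for large $N$. So test (b) applies for every fixed $\tau\ge0$. This proves the second assertion of the theorem.

**Step 5: The remaining case.** Suppose $\rho\le(1+\sqrt5)/2$ and $\kappa(n)>1$, where $n=\lfloor L\rfloor$. Since $\kappa(0)=\kappa(1)\le1$, we have $n\ge2$. We work in (R1).

For $(s,h)$ in the open convex set
$$\Omega=\{L-n<s<L-n+1,\ \ 0<h<s\},$$
choose
$$t=N-s,\qquad c=N+n-\frac{ns+n(n-1)/2-h}{L}.$$
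Then $N<c<N+n$. For $i\ge1$, the difference $\psi_0(N+i)-\psi_0(N)$ is the smaller of
$$is+\tfrac12i(i-1)\qquad\text{and}\qquad is+\tfrac12i(i-1)-L(N+i-c).$$
The first expression is at least $s>h$. The second has increments $s+i-L$, so it is minimized at $i=n$, where it equals $h$. Therefore
$$\delta_0(N)=h,\qquad \delta_0(N+i)=0\ \ (1\le i<n),\qquad \delta_0(N+i)=s+i-L\ \ (i\ge n).$$
It follows that $N+H_0(N)=\Xi(s,h)$, where
$$\Xi(s,h)=Ph+(1-P)^n(s+n+\chi)-n+\frac{ns+n(n-1)/2-h}{L}.$$
This affine function does not depend on $N$. Its slope in $s$ is
$$(1-P)^n+\frac nL>1-PL+\frac23=\frac83-\rho>1.$$
So $\Xi(\Omega)$ is an interval of length greater than one. Choose $(s_0,h_0)\in\Omega$ at which $\Xi$ equals an integer $i_0$.

By Step 3, raising $\alpha$ by $\eta$ moves $(s,h)$ by $-\eta\mathbf v+o(1)$, where $\mathbf v=(1,\ n+1/q)$. The derivative of $\Xi$ along $\mathbf v$ is
$$P\Big(n+\frac1q\Big)+(1-P)^n-\frac1\theta=\frac{\kappa(n)-1}{\theta}=:\zeta>0.$$
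Fix $\eta>0$ so small that $(s_0,h_0)\pm\eta\mathbf v\in\Omega$. Start from $(s,h)=(s_0,h_0)+\eta\mathbf v/2$, and put $D=N-i_0$. Then, as $\tau\to\infty$,
$$D+H(N)\to\eta\zeta/2>0,\qquad D+H'(N)\to-\eta\zeta/2<0.$$

Since $P<2q$, inequality (12) gives
$$H(k+1)-H(k)=P\,\big[\mathbb E\,\delta(k+\mathrm{Geom}(P))-\delta(k)\big]>0.$$
Hence, for every large $\tau$, test (a) shows that $(D,N-1)$ is passive for server 1 at cost $\alpha$. Test (b) shows that it is not passive at cost $\alpha+\eta$. ∎
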